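\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\JJ}{\mathbb{J}}
\allowdisplaybreaks[4]

\begin{document}

\title{Unbounded gain over time division for the binary-input classical-quantum broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many receivers a binary input can serve at full rate. If the outputs are classical, no code beats time division by more than a factor of two, however many receivers there are. For quantum outputs the same bound holds for the Marton-Gelfand-Pinsker region and every other single-letter region inherited from classical coding. We show that it fails for the capacity region by as much as possible. For every $K$ there are binary-input channels, with one output qubit per receiver, on which all $K$ receivers simultaneously obtain almost their entire single-user capacities. These capacities are small and unequal. If they are all required to equal a common small value $C$, the sum capacity can still reach $(1-o(1))\,C\ln K/\ln\ln K$, with outputs of dimension $O(\log K)$. The codes rest on the fact that qubit channels can have almost disjoint polarized sets.
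\end{abstract}

\section{Introduction}

A sender who must reach several receivers through one noisy channel can always serve them in turn. If receiver $k$ alone could be served at rate $C_k$, time division achieves the rates with $\sum_k R_k/C_k\le1$. We call the largest achievable value of this sum the \emph{gain} of the broadcast channel. For $K$ receivers it lies between $1$ and $K$, and it counts how many receivers are in effect served at once.

In the classical setting, gains above one come from superposition coding \cite{C72} and binning, which are combined in the Marton-Gelfand-Pinsker region \cite{M79,GP80}. Beigi \cite{B16} determined, under a support assumption, when the gain for two receivers equals one. For binary inputs, Marton's sum rate reduces to that of randomized time division \cite{NWG10}. In general Marton's region is now known to be suboptimal \cite{HLL26}.

For quantum outputs, superposition coding was established by Yard, Hayden and Devetak \cite{YHD11}, and binning in \cite{SW12,RSW14}. Hirche and Morgan \cite{HM15} obtained the Marton-Gelfand-Pinsker region for the binary-input classical-quantum broadcast channel by polar coding \cite{A09,WG13}. An obstacle in their construction is that different receivers can decode different sets of indices. They remove this mismatch by alignment \cite{HU13}. For symmetric classical channels the mismatch is limited, since the polarized sets always share a constant fraction of the smaller set \cite{HKU09}.

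In this work we ask how large the mismatch can be for quantum receivers, and how much gain can be drawn from it. The input is binary throughout. We prove the following.
\begin{itemize}
\item With classical outputs the gain is at most $2$ for every $K$, and at most $2\ln2$ for symmetric channels. With quantum outputs the same bounds apply to every single-letter region that is valid classically (Theorem~\ref{thm:classical}).
\item Any number of symmetric qubit channels with a common small capacity can have almost pairwise disjoint polarized sets (Corollary~\ref{cor:disjoint}).
\item With $K$ symmetric qubit outputs, the supremum of the gain is exactly $K$. It is also $K$ for degraded channels with larger outputs, where one polar code without alignment suffices (Theorem~\ref{thm:full}).
\item The gain remains unbounded if all receivers have the same capacity and the output dimension is $O(\log K)$ (Theorem~\ref{thm:equal}).
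\end{itemize}
The capacities in these examples are very small. Proposition~\ref{prop:converse} shows that a large gain forces some capacity to be small.

The closest earlier work is that of Tikku, Berta and Renes \cite{TBR20}. Building on \cite{SRS08}, they used parity and repetition codes to obtain small violations of additivity for binary-input classical-quantum wiretap channels. We use nested repetition codes of widely separated lengths. That a quantum receiver can decode efficiently while ignoring the common sign of a block is familiar from Guha's conversion of binary phase modulation into pulse position modulation \cite{G11}. Here that sign carries the message of the next receiver. Theorem~\ref{thm:classical} serves as the benchmark and is assembled from known tools, which we credit where they are used. We know of no earlier unbounded separation between classical and quantum outputs for the gain at a fixed input alphabet.

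Section~\ref{notation} fixes notation and proves two preparatory lemmas. Section~\ref{broadcast} contains the bounds and the constructions, and Section~\ref{conclusion} states what remains open.

\section{Notation and definitions}\label{notation}

We write $\log$ for the binary logarithm, $H$ for the von Neumann entropy, $D$ for the relative entropy and $h$ for the binary entropy. Recall that $h(x)\le x\log(e/x)$.

A channel $W:x\mapsto\rho_x$ maps $x\in\{0,1\}$ to a state of a finite-dimensional system $B$. It is \emph{classical} if $\rho_0$ and $\rho_1$ commute. For classical channels we also allow real-valued outputs. With $\rho_p=(1-p)\rho_0+p\rho_1$, put
\[
I_W(p)=H(\rho_p)-(1-p)H(\rho_0)-pH(\rho_1).
\]
This is $I(X;B)$ when $\Pr\{X=1\}=p$, and the capacity is $C(W)=\max_pI_W(p)$. The channel is \emph{symmetric} if a unitary exchanges $\rho_0$ and $\rho_1$. In that case $I_W(p)=I_W(1-p)$ and $C(W)=I_W(1/2)$.

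The fidelity is $F(W)=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1^2$. By Uhlmann's theorem \cite{U76} the two outputs have purifications with overlap $\sqrt{F(W)}$. Data processing therefore gives
\begin{equation}\label{eq:uhlmann}
I_W(1/2)\le h\Big(\frac{1-\sqrt{F(W)}}{2}\Big).
\end{equation}

A broadcast channel is a map $x\mapsto\rho_x^{B_1\cdots B_K}$. Its marginals $W_k$ have capacities $C_k$, which we assume positive. A code of length $n$ maps independent uniform messages $M_1,\dots,M_K$, of rates $R_1,\dots,R_K$, to a word $X^n$. Receiver $k$ measures $B_k^n$ to find $M_k$. The capacity region is the closure of the set of rates for which the average error probability can be made to vanish, and we call its points \emph{achievable}. By the union bound it depends only on the marginals. Any list of marginals is realized by the product of their output states. The gain is
\begin{equation}
\Gamma=\max\Big\{\sum_{k=1}^K\frac{R_k}{C_k}:\ (R_1,\dots,R_K)\text{ achievable}\Big\}.
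\end{equation}
The broadcast channel is \emph{degraded} if each $W_{k-1}$ is obtained by applying a quantum channel to the output of $W_k$.

\subsection{Polar codes and repetition}

Let $N$ be a power of two and let $G_N$ be Arikan's transform \cite{A09}. This is the Kronecker power of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$ of order $\log N$, with its columns permuted by bit reversal. For uniform $U^N$ and $X^N=U^NG_N$, let $W_N^{(i)}$ be the channel from $U_i$ to $U^{i-1}B^N$. The \emph{polarized set} of $W$ is
\[
\LL_N(W)=\Big\{i:\sqrt{F(W_N^{(i)})}<2^{-N^{1/3}}\Big\}.
\]
We use three results of Wilde and Guha \cite{WG13}, for symmetric $W$. First, $|\LL_N(W)|/N\to C(W)$. Second, $I(U_i;B^N|U^{i-1})\to1$ uniformly over $i\in\LL_N(W)$. Third, successive cancellation recovers the bits in any subset of $\LL_N(W)$ with vanishing average error. Here all other bits are uniform, and the decoder needs to know only those that precede the bit being decoded.

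Define the \emph{repetition profile} of a symmetric channel by
\[
\Phi_W(m)=\frac1m\,C\big(x\mapsto\rho_x^{\otimes m}\big),
\]
so that $\Phi_W(1)=C(W)$. This function locates the polarized set. For a power of two $m\le N$, let $\TT_m$ be the set of the last $N/m$ indices.

\begin{lemma}\label{lem:tail}
If $W$ is symmetric, then
\begin{equation}\label{eq:tail}
I(U_{\TT_m};B^N|U_{\TT_m^c})=N\Phi_W(m).
\end{equation}
Moreover $|\LL_N(W)\cap\TT_m|/N\to\Phi_W(m)$ for fixed $m$.
\end{lemma}

\begin{proof}
In the last $N/m$ rows of the Kronecker power, an entry does not depend on the leading $\log m$ bits of its column number. After bit reversal these rows are constant on consecutive blocks of length $m$. They are linearly independent, so they span all such words. Given $U_{\TT_m^c}$, the input is thus a known word plus $N/m$ independent uniform bits, each repeated $m$ times. The known word can be removed by applying the symmetry unitary to the outputs. This proves \eqref{eq:tail}.

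By the chain rule, the numbers $I(U_i;B^N|U^{i-1})\in[0,1]$ sum to $N\Phi_W(m)$ over $\TT_m$, and to $NC(W)$ over all indices. By the first two results above, they tend to one on $\LL_N(W)$ and sum to $o(N)$ outside it. The second claim follows.
\end{proof}

\subsection{Comparison with reference channels}

Both of our converse bounds use the following form of the usual argument for degraded channels.

\begin{lemma}\label{lem:chain}
Let $q_1,\dots,q_K,\gamma>0$. Suppose that for each $n$ there are channels with input $X^n$ and outputs $E_1,\dots,E_K$ such that, for all classical $M,U$ jointly distributed with $X^n$,
\begin{enumerate}
\item $I(M;B_k^n|U)\le I(M;E_k|U)$ for every $k$, and
\item the numbers $g_k(U)=I(X^n;E_k|U)/q_k$ satisfy $n\gamma\ge g_1(U)\ge\dots\ge g_K(U)$.
\end{enumerate}
Then all achievable rates satisfy $\sum_kR_k/q_k\le\gamma$.
\end{lemma}

\begin{proof}
Write $M^k=(M_1,\dots,M_k)$. Fano's inequality, the Holevo bound and the independence of the messages give $nR_k\le I(M_k;B_k^n|M^{k-1})+o(n)$. By the first assumption,
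\[
nR_k/q_k\le g_k(M^{k-1})-g_k(M^k)+o(n).
\]
Sum over $k$, and use $g_{k+1}(M^k)\le g_k(M^k)$ together with $g_K\ge0$ and $g_1\le n\gamma$.
\end{proof}

\section{Broadcast channel}\label{broadcast}

\subsection{Classical outputs and single-letter regions}

By a \emph{single-letter region} we mean a rule that assigns a set of rates to each binary-input broadcast channel and has two properties. First, it depends on the channel only through the numbers $I(U;B_k|V)$, where $U$ and $V$ are finite classical variables jointly distributed with one input letter. Second, its rates are achievable whenever the outputs are classical. The superposition region and the Marton-Gelfand-Pinsker region of \cite{HM15} are examples, even with arbitrary finite auxiliary alphabets. For real-valued outputs their achievability follows by quantization.

\begin{theorem}\label{thm:classical}
For a binary-input broadcast channel with classical outputs and any number of receivers, all achievable rates satisfy
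\begin{equation}\label{eq:two}
\sum_kR_k/C_k\le2.
\end{equation}
For quantum outputs, \eqref{eq:two} holds throughout every single-letter region. In both statements $2$ can be replaced by $2\ln2<1.39$ if all marginals are symmetric.
\end{theorem}

\begin{proof}
We start with classical outputs and compare them with erasure channels, as in \cite{PW17}. The output of a classical channel $W$ can be replaced by a sufficient statistic in $[-1,1]$ whose law, given $x$, is $(1+(2x-1)y)P(dy)$. Here $P$ is a probability measure with mean zero, and each such $P$ defines a channel. Let $Y\sim P$ and $\tau=2p-1$. For $0<p<1$,
\begin{equation}\label{eq:second}
-I_W''(p)=\frac4{\ln2}\,\EE\frac{Y^2}{1+\tau Y},
\end{equation}
whereas $-h''(p)=4/((1-\tau^2)\ln2)$. Hence $\eta h-I_W$ is concave for
\[
\eta=\sup_{|\tau|<1}(1-\tau^2)\,\EE\frac{Y^2}{1+\tau Y}.
\]

Let $Z=\EE\sqrt{1-Y^2}$ be the Bhattacharyya parameter. Since $\EE Y=0$, the Cauchy-Schwarz inequality gives
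\[
1-(1-\tau^2)\,\EE\frac{Y^2}{1+\tau Y}=\EE\frac{1-Y^2}{1+\tau Y}\ge Z^2.
\]
Thus $\eta\le1-Z^2$ (compare \cite{OP22}). The standard inequality $h(\frac{1+y}2)\le\sqrt{1-y^2}$ gives
\begin{equation}\label{eq:IZ}
1-Z\le I_W(1/2),
\end{equation}
and so $\eta\le2C(W)$. If $I_W(p)=I_W(1-p)$, then \eqref{eq:second} is even in $\tau$. The expectation in it then equals $\EE[Y^2/(1-\tau^2Y^2)]$, which lies between $\EE Y^2$ and $\EE Y^2/(1-\tau^2)$. It follows that $\eta\le\EE Y^2$ and, on integrating twice, that $I_W(1/2)\ge\EE Y^2/(2\ln2)$. In this case $\eta\le2\ln2\cdot C(W)$.

Concavity of $\eta h-I_W$ means that $I(M;B)\le\eta I(M;X)$ for every $M$ jointly distributed with $X$. The right side is the information about $M$ delivered by an erasure channel that keeps its input with probability $\eta$. The comparison extends to $n$ letters: replace the outputs one at a time, conditioning on the values of the others. This step uses that the outputs are classical.

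Now order the receivers so that $\eta_1\le\dots\le\eta_K$. Let $E_k$ reveal each letter of $X^n$ independently with probability $\eta_k$. The set function $S\mapsto H(X_S|U)$ is submodular. Its mean over a random set containing each index independently with probability $q$ is therefore concave in $q$. This mean vanishes at $q=0$ and is at most $nq$. Lemma~\ref{lem:chain} applies with $q_k=\eta_k$ and $\gamma=1$, and proves the classical statements.

For quantum outputs we show that every $W$ has a classical counterpart with the same function $I_W$. Such a counterpart is implicit in Frenkel's integral formula \cite{F23,HT24}, and explicit classical distributions are constructed in \cite{LHC25}. Here is a direct argument. Restrict to the support of $\rho_0+\rho_1$ and put $\Delta=\rho_1-\rho_0$. For $u\in[0,1]$ define
\[
\JJ_{p,u}(A)=(1-u)\rho_pA+uA\rho_p .
\]
This map is positive semidefinite for the Hilbert-Schmidt inner product, and invertible for $0<p<1$. In an eigenbasis of $\rho_p$, with eigenvalues $r_i$,
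\begin{align*}
-\ln2\cdot I_W''(p)&=\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln r_i-\ln r_j}{r_i-r_j}\\
&=\int_0^1\langle\Delta,\JJ_{p,u}^{-1}\Delta\rangle\,du,
\end{align*}
where the quotient is read as $1/r_i$ if $r_i=r_j$. Let $\mathbb S_u$ be the square root of $\JJ_{1/2,u}$. Since $\JJ_{p,u}$ is affine in $p$, we have $\JJ_{p,u}=\mathbb S_u(1+\tau\mathbb Y_u)\mathbb S_u$ with $-1\le\mathbb Y_u\le1$. Let $\xi_u$ be the image of the identity matrix under $\mathbb S_u$. Then $\|\xi_u\|^2=\tr\rho_{1/2}=1$, and
\[
\Delta=2\,\mathbb S_u\mathbb Y_u\xi_u,\qquad
\langle\xi_u,\mathbb Y_u\xi_u\rangle=\tfrac12\tr\Delta=0.
\]
The integrand above equals $4\langle\xi_u,\mathbb Y_u^2(1+\tau\mathbb Y_u)^{-1}\xi_u\rangle$. So \eqref{eq:second} holds when $P$ is the spectral measure of $\mathbb Y_u$ in $\xi_u$, averaged over $u$. The information functions of $W$ and of the classical channel defined by $P$ have the same second derivative. Both are continuous and vanish at $0$ and $1$, so they coincide.

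Finally,
\[
I(U;B|V)=\EE I_W(p_V)-\EE I_W(p_{UV}),
\]
where $p_V$ and $p_{UV}$ are the conditional probabilities of $X=1$. Replacing each marginal by its counterpart thus changes neither the capacities nor the single-letter region. It also preserves the identity $I_W(p)=I_W(1-p)$, which is all we used about symmetry. The classical bounds now apply.
\end{proof}

\subsection{Placing the polarized set}

We now construct channels whose polarized sets lie in prescribed ranges of indices. For an integer $L\ge4$ put $\nu=1/(1+2^L)$, and consider the symmetric qubit channel
\begin{equation}\label{eq:qubit}
\rho_x=\begin{pmatrix}1-\nu&(-1)^x\sqrt s\\(-1)^x\sqrt s&\nu\end{pmatrix},
\quad 0\le s\le\nu(1-\nu).
\end{equation}
As $s$ varies, its capacity increases continuously from $0$ to $h(\nu)\ge2\nu\ge2^{-L}$. For $0<C\le2^{-L}$ let $Q(L,C)$ be the channel \eqref{eq:qubit} with capacity $C$.

Given integers $L_1,\dots,L_J$ and a probability vector $w$ on the \emph{levels} $\{1,\dots,J\}$, define $W(w,C)$ as follows. The channel draws a level $j$ according to $w$, independently of the input. It outputs $j$ and the qubit produced by $Q(L_j,C)$. This channel is symmetric and has capacity $C$. If $w$ is a point mass, it is a qubit channel.

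\begin{proposition}\label{prop:profile}
Let $J\ge1$, $0<\delta<1$ and $A\ge1$. There are integers $L_1>\dots>L_J\ge4$, powers of two $1=m_0<m_1<\dots<m_J$ and a number $c>0$ with the following property. For every $w$ and every $C\in[c,Ac]$, the channel $W=W(w,C)$ is defined and satisfies
\begin{equation}\label{eq:profile}
\Big|\Phi_W(m_t)-C\sum_{j>t}w_j\Big|\le\delta C,\qquad0\le t\le J.
\end{equation}
For fixed $\delta$ one can take $\log\log(1/c)=O(J+\log\log(4A))$.
\end{proposition}

\begin{proof}
We begin with estimates for $Q=Q(L,C)$. The smaller eigenvalue $\nu'$ of $\rho_x$ satisfies $(\nu-\nu')(1-\nu-\nu')=s$, so $\nu-\nu'\ge s$. Since $h$ is concave and $h'(\nu)=L$,
\[
C=h(\nu)-h(\nu')\ge sL.
\]
The qubit formula $F=\tr\rho_0\rho_1+2\sqrt{\det\rho_0\det\rho_1}$ now gives
\begin{equation}\label{eq:F}
F(Q)=1-4s\ge1-4C/L.
\end{equation}
For large $L$, the capacity thus far exceeds $1-F$. This is the quantum effect that drives the construction.

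For any symmetric channel $W$ let $\sigma=\rho_{1/2}$ and
\[
\beta(W)=\tr\big[((\rho_0-\sigma)\sigma^{-1/2})^2\big],
\]
with the inverse taken on the support. We have $\beta(Q)=2s/\sqrt{\nu(1-\nu)}$ and $1/(\nu(1-\nu))\le4\cdot2^L$. As $L\ge4$,
\begin{equation}\label{eq:beta}
\frac{\beta(Q)^2}{2\ln2}\le\frac{8\,C^22^L}{L^2\ln2}\le C^22^L.
\end{equation}

The quantity $\beta$ bounds the loss caused by repetition. All marginals of $\omega=\frac12(\rho_0^{\otimes m}+\rho_1^{\otimes m})$ equal $\sigma$, so
\[
mC(W)-m\Phi_W(m)=D(\omega\|\sigma^{\otimes m}).
\]
The relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{MDSFT13}, that is, $D(\omega\|\zeta)\le\log\tr[(\omega\zeta^{-1/2})^2]$. Also $\tr[\rho_x\sigma^{-1/2}\rho_{x'}\sigma^{-1/2}]=1+(-1)^{x+x'}\beta$. Therefore
\[
D(\omega\|\sigma^{\otimes m})\le\log\frac{(1+\beta)^m+(1-\beta)^m}2\le\log\cosh(m\beta),
\]
and $\cosh z\le e^{z^2/2}$ gives
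\begin{equation}\label{eq:lower}
\Phi_W(m)\ge C(W)-\frac{m\,\beta(W)^2}{2\ln2}.
\end{equation}

Next we choose the parameters. Put $d=\lceil\log(A/\delta)\rceil$, $L_{J+1}=0$ and $\lambda_J=d$. For $t=J,\dots,1$, let $L_t\ge4$ be the least integer with
\begin{equation}\label{eq:choice}
\lambda_t+\log(eL_t)\le\delta L_t,
\end{equation}
and put $\lambda_{t-1}=L_t+d$. Then $\lambda_{t-1}>L_t>\lambda_t$. Set $c=2^{-\lambda_0}$ and $m_t=2^{\lambda_0-\lambda_t}$. For $C\in[c,Ac]$,
\begin{equation}\label{eq:window}
2^{-\lambda_t}\le m_tC\le\delta\,2^{-L_{t+1}},\qquad0\le t\le J.
\end{equation}
The case $t=0$ shows that all channels $Q(L_j,C)$ are defined. For fixed $\delta$ we have $\lambda_{t-1}=O(\lambda_t)$, which gives the stated bound on $c$.

It remains to prove \eqref{eq:profile}, which is exact for $t=0$. Let $t\ge1$, $m=m_t\ge2$ and $v=\sum_{j>t}w_j$.

For the lower bound, delete the off-diagonal entries of the qubit whenever the level is at most $t$. This is a quantum operation on the output. The resulting symmetric channel has capacity $Cv$, and its parameter $\beta$ is $\sum_{j>t}w_j\beta(Q(L_j,C))$. Data processing, \eqref{eq:beta}, \eqref{eq:lower} and \eqref{eq:window} yield
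\[
\Phi_W(m)\ge Cv-mC^22^{L_{t+1}}\ge Cv-\delta C.
\]

For the upper bound, condition on the $m$ levels drawn. Given these and the input, the qubits are in a product state. The information about the input is therefore subadditive over groups of qubits. Those with level above $t$ contribute at most $C$ each, and hence at most $mCv$ on average. There are at most $m$ others. By \eqref{eq:F}, the square root of their joint fidelity is at least
\[
(1-4C/L_t)^{m/2}\ge1-2mC/L_t.
\]
Since $mC/L_t\le1/4$, it follows from \eqref{eq:uhlmann}, \eqref{eq:window} and \eqref{eq:choice} that they contribute at most
\[
h\Big(\frac{mC}{L_t}\Big)\le\frac{mC}{L_t}\log\frac{eL_t}{mC}\le\delta mC.
\]
Thus $\Phi_W(m)\le Cv+\delta C$.
\end{proof}

For $N\ge m_J$ we call $\TT_{m_{j-1}}\setminus\TT_{m_j}$ the $j$th \emph{layer} of indices. By Lemma~\ref{lem:tail}, it asymptotically contains a fraction $w_j\pm2\delta$ of the polarized set of $W(w,C)$.

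\begin{corollary}\label{cor:disjoint}
For all $K$ and $\epsilon>0$ there are symmetric qubit channels $W_1,\dots,W_K$ with a common capacity $C>0$ such that, for $j\ne k$,
\[
\limsup_{N\to\infty}\frac1N|\LL_N(W_j)\cap\LL_N(W_k)|\le\epsilon C.
\]
\end{corollary}

\begin{proof}
Take $J=K$, $A=1$, $\delta\le\epsilon/2$ and $W_k=Q(L_k,c)$. For $j<k$, the set $\LL_N(W_j)$ has at most $(\delta c+o(1))N$ indices inside $\TT_{m_j}$. The set $\LL_N(W_k)$ has at most that many outside it.
\end{proof}

By contrast, two symmetric classical channels of capacity $C$ admit a common polar code of any rate below $1-\max\{Z_1,Z_2\}$ \cite[Eq.~(2)]{HKU09}. This is at least $C/2$, because $C\le\EE Y^2\le1-Z^2$ for each of them.

\subsection{Layered coding}

We place different messages in different layers. A receiver can read a layer once it knows the earlier ones, and it treats the later ones as noise. The same message may occupy different layers in different blocks, as in alignment \cite{HU13,HM15}.

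A \emph{schedule} on $J$ levels consists of the following data.
\begin{itemize}
\item There are finitely many messages $\mu$.
\item There are finitely many \emph{slots} $a$, with rational time fractions $\alpha_a$ that sum to one. In each slot, some distinct messages occupy consecutive intervals $I_{a,\mu}$ of levels, starting from level $1$.
\item Each receiver $k$ has a probability vector $w^{(k)}$ on the levels, and an ordered list of messages to decode. Every message is on at least one list.
\end{itemize}
Let $\mu$ be on the list of $k$. We say that slot $a$ is \emph{open} for $(k,\mu)$ if $\mu$ occurs in $a$, and all messages on lower levels of $a$ precede $\mu$ on that list. Define
\begin{equation}\label{eq:credit}
\kappa^\delta_k(\mu)=\sum_{a\text{ open}}\alpha_a\max\{0,\,w^{(k)}(I_{a,\mu})-2\delta\}.
\end{equation}

\begin{lemma}\label{lem:code}
Take the parameters of Proposition~\ref{prop:profile}, and let $W_k=W(w^{(k)},C_k)$ with $C_k\in[c,Ac]$. Every receiver can decode all messages on its list with vanishing error, at rates arbitrarily close to
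\[
r_\mu=\min\{C_k\kappa_k^\delta(\mu):\ \mu\text{ is on the list of }k\}.
\]
\end{lemma}

\begin{proof}
Let $N=m_J$ and let $q$ be a common denominator of the $\alpha_a$. Form a super-letter from $q$ polar blocks of length $N$, of which $q\alpha_a$ belong to slot $a$. All inputs $U_i$ of all blocks are independent and uniform. Let $V_\mu$ collect the bits in the layers assigned to $\mu$, and let $V_0$ collect the unassigned bits.

Fix $k$ and a message $\mu$ on its list. Let $V_{<\mu}$ collect the variables of the messages before $\mu$ on that list. The information $I(V_\mu;B_k^{qN}|V_{<\mu})$ is a sum of nonnegative terms, one for each block. Consider a block of an open slot with $I_{a,\mu}=\{t+1,\dots,t'\}$. Its layers up to $t$ are part of $V_{<\mu}$. Conditioning on further independent bits cannot decrease the information. By \eqref{eq:tail}, the chain rule and \eqref{eq:profile}, this block contributes at least
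\[
N\big(\Phi_{W_k}(m_t)-\Phi_{W_k}(m_{t'})\big)\ge NC_k\big(w^{(k)}(I_{a,\mu})-2\delta\big).
\]
Consequently
\begin{equation}\label{eq:super}
I(V_\mu;B_k^{qN}V_{<\mu})\ge qNC_k\kappa_k^\delta(\mu)\ge qNr_\mu.
\end{equation}

Now use $n$ super-letters. Give each message an independent random codebook with independent uniform entries and rate below $r_\mu$ per channel use. Use a single random word for $V_0$ and for each message with $r_\mu=0$.

Averaged over the other codebooks, the other transmitted words are independent and uniform. The word for $\mu$ therefore passes through $n$ copies of the channel $V_\mu\to B_k^{qN}V_{<\mu}$. The Holevo-Schumacher-Westmoreland theorem \cite[Prop.~1]{YHD11} states that a random code with rate below the mutual information has a decoder with vanishing expected error. By \eqref{eq:super} it applies here. We obtain a measurement on $B_k^{nqN}$, controlled by the true earlier words, that finds $\mu$.

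Let $\rho$ be the received state and $\Lambda_\mu$ the POVM element of the correct outcome. The gentle measurement lemma \cite[Lemma~2]{YHD11} gives $\EE\|\sqrt{\Lambda_\mu}\rho\sqrt{\Lambda_\mu}-\rho\|_1\to0$. Receiver $k$ performs these measurements in the order of its list, controlling each by its earlier outcomes. The list has fixed length. By the triangle inequality, all outcomes are correct with expected probability tending to one. A union bound over the receivers then yields one choice of codebooks that works for all of them.
\end{proof}

\subsection{Full rate for every receiver}

We can now achieve almost the entire box $\prod_k[0,C_k]$.

\begin{theorem}\label{thm:full}
For all $K\ge2$ and $0<\epsilon<1$ there is a binary-input broadcast channel with $K$ symmetric qubit marginals for which the rates
\begin{equation}\label{eq:full}
R_k=(1-\epsilon)C_k,\qquad k=1,\dots,K,
\end{equation}
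are simultaneously achievable. For fixed $\epsilon$, its smallest capacity $c$ satisfies $\log\log(1/c)=O(K)$.

There is also a degraded binary-input channel with symmetric marginals, in which receiver $k$ holds $k$ qubits, for which one polar code with successive cancellation decoding achieves \eqref{eq:full}.
\end{theorem}

\begin{proof}
Choose a rational $\delta\in(0,\epsilon/3)$. Apply Proposition~\ref{prop:profile} with $J=K$ and $A=(K/\delta)^{K-1}$. Let
\[
C_k=c\,(K/\delta)^{k-1},\qquad W_k=Q(L_k,C_k),
\]
so that $w^{(k)}$ is the point mass at level $k$.

The schedule has messages $1,\dots,K$, and the list of receiver $k$ is $1,\dots,k$. The main slot has time fraction $1-\delta$ and carries message $j$ on level $j$, for every $j$. In addition, each message has a short slot of time fraction $\delta/K$, in which it occupies all levels.

Receiver $k$ reads its own message from the main slot:
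\[
C_k\kappa^\delta_k(k)\ge(1-\delta)(1-2\delta)C_k.
\]
For $j<k$ its larger capacity lets it read message $j$ from the short slot alone:
\[
C_k\kappa^\delta_k(j)\ge\frac\delta K(1-2\delta)C_k\ge(1-2\delta)C_j.
\]
Thus $r_j\ge(1-3\delta)C_j$ for all $j$, and Lemma~\ref{lem:code} gives \eqref{eq:full}. The bound on $c$ follows from Proposition~\ref{prop:profile}.

For the degraded channel, let $W_k'$ output the tensor product of the outputs of $W_1,\dots,W_k$ on the same input. Discarding the last qubit turns $W_k'$ into $W'_{k-1}$. By subadditivity,
\[
C(W_k')\le C_1+\dots+C_k\le C_k/(1-\delta).
\]
In one polar block of length $N\to\infty$, put message $k$ on
\[
\mathcal I_k=\LL_N(W_k)\cap(\TT_{m_{k-1}}\setminus\TT_{m_k}).
\]
Freeze all other bits to uniformly chosen values known to everyone. Discarding outputs cannot decrease a fidelity, so $\mathcal I_j\subset\LL_N(W_k')$ for $j\le k$. Receiver $k$ runs successive cancellation and stops at the end of layer $k$. Every index that it meets is frozen or lies in its polarized set, so its average error vanishes. Hence some fixed choice of frozen bits works for all receivers. By Lemma~\ref{lem:tail} and \eqref{eq:profile}, the rate of message $k$ is
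\begin{align*}
\lim_{N\to\infty}\frac{|\mathcal I_k|}N&=\Phi_{W_k}(m_{k-1})-\Phi_{W_k}(m_k)\\
&\ge(1-2\delta)C_k\ge(1-3\delta)C(W_k').\qedhere
\end{align*}
\end{proof}

Since $\Gamma\le K$ always holds, the supremum of the gain over either class of channels is $K$. By Theorem~\ref{thm:classical}, a single-letter region must be enlarged by a factor of at least $(1-\epsilon)K/(2\ln2)$ to contain the point \eqref{eq:full}.

\subsection{Receivers of equal capacity}

In the previous construction, later receivers learn the earlier messages cheaply because their capacities are much larger. The total rate stays close to $C_K$. We now show that the total rate itself can exceed every single-user capacity by an arbitrary factor. For classical outputs this is impossible, since Theorem~\ref{thm:classical} gives $\sum_kR_k\le2\max_kC_k$.

\begin{theorem}\label{thm:equal}
Let $b\ge2$ and $r\ge1$ be integers, let $\epsilon>0$, and put $\theta=\frac1b\sum_{i=1}^b\frac1i$. There is a binary-input broadcast channel with $b^r$ symmetric marginals, all with the same capacity $C>0$ and output dimension at most $2(r+1)$, which has achievable rates with
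\begin{equation}\label{eq:sum}
\sum_kR_k\ge\Big(\sum_{j=0}^r(1-\theta)^j-\epsilon\Big)C.
\end{equation}
In particular, for suitable channels with equal capacities, two receivers attain $(5/4-\epsilon)C$, and $K$ receivers attain $(1-o(1))\,C\ln K/\ln\ln K$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Define the \emph{value} of a schedule as
\[
S=\sum_\mu\min\{\kappa_k^0(\mu):\ \mu\text{ is on the list of }k\}.
\]
The schedule with one level, one slot, one message and one receiver has value $1$. From any schedule of value $S$ we build one with $b$ times as many receivers and value
\begin{equation}\label{eq:recursion}
S'\ge1+(1-\theta)S.
\end{equation}

Take $b$ disjoint copies of the old schedule, with level sets $D_1,\dots,D_b$. Add $b$ new levels $\ell_i$ and $b$ new messages $\mu_i$. Order the levels as
\[
\ell_b<\dots<\ell_1<D_1<\dots<D_b.
\]
Receiver $(i,k)$ is the $i$th copy of the old receiver $k$. It has weight $1/i$ on $\ell_i$ and weights $(1-1/i)w^{(k)}$ on $D_i$. Its list is $\mu_b,\mu_{b-1},\dots,\mu_i$, followed by the $i$th copy of its old list.

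Slot $(i,a)$ is the $i$th copy of the old slot $a$, and has time fraction $\alpha_a/b$. From the lowest level upward it carries
\begin{itemize}
\item the message $\mu_j$ on level $\ell_j$, for $j=b,\dots,i+1$;
\item the message $\mu_i$ on all of $\ell_i,\dots,\ell_1,D_1,\dots,D_{i-1}$;
\item the $i$th copy of the content of slot $a$, on $D_i$.
\end{itemize}

We evaluate $\kappa^0$ for receiver $(i,k)$ in three steps.

First let $j>i$. The slots $(j,a)$ have total time fraction $1/b$ and are open for $\mu_j$. In them $\mu_j$ covers $\ell_i$ and $D_i$, which carry the receiver's entire weight. Hence $\kappa^0_{(i,k)}(\mu_j)\ge1/b$.

Next consider $\mu_i$. The slots $(j,a)$ with $j\le i$ have total time fraction $i/b$ and are open for $\mu_i$. In each of them $\mu_i$ covers $\ell_i$, which has weight $1/i$. Hence $\kappa^0_{(i,k)}(\mu_i)\ge1/b$. The $b$ new messages together therefore contribute at least $1$ to the value.

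Finally, if slot $a$ was open for an old pair $(k,\mu)$, then slot $(i,a)$ is open for its $i$th copy. The time fraction is multiplied by $1/b$ and the weights by $1-1/i$. The $i$th copies of the old messages thus contribute at least $(1-1/i)S/b$. Summing over $i$ proves \eqref{eq:recursion}.

After $r$ steps there are $b^r$ receivers, and the value is at least $\sum_{j=0}^r(1-\theta)^j$. Each weight vector has at most $r+1$ nonzero entries. Having fixed this schedule, apply Proposition~\ref{prop:profile} with $A=1$ and $C_k=C=c$. Since $\kappa^\delta_k\ge\kappa^0_k-2\delta$, a small enough $\delta$ makes $\sum_\mu r_\mu$ at least the right side of \eqref{eq:sum}. Assign each message to one receiver that lists it, as part of that receiver's private message. Lemma~\ref{lem:code} gives \eqref{eq:sum}.

For $b=2$ and $r=1$ we have $\theta=3/4$, which gives $5/4$. For large $K$, let $b=\lceil r\ln^2r\rceil$ with $r$ as large as possible subject to $b^r\le K$. Duplicate receivers to reach $K$. Then $r\sim\ln K/\ln\ln K$ and $r\theta\le r(1+\ln b)/b\to0$. The sum over $j$ in \eqref{eq:sum} is therefore $(1-o(1))r$.
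\end{proof}

No schedule for $K$ receivers has value above $1+\ln K$. To see this, order the receivers at random and bound the term of each message by $\kappa^0_k$ for the first receiver $k$ that lists it. In a fixed slot, consider for each receiver the longest initial run of messages that are all on its list. The slot can contribute to the $j$th receiver only if its run is longer than those of all earlier receivers. This has probability at most $1/j$, and the contribution is at most $\alpha_a$. Summing over slots and receivers gives the bound. It limits our method and is not a converse for general codes.

\subsection{A large gain requires a small capacity}

Finally we give a converse that holds for arbitrary quantum outputs and arbitrary codes.

\begin{proposition}\label{prop:converse}
A binary-input classical-quantum broadcast channel with $c=\min_kC_k>0$ has $\Gamma\le2+\frac32\log(2e/c)$, for any number of receivers.
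\end{proposition}

\begin{proof}
A binary input forces $\sum_kR_k\le1$. The receivers with $C_k>1/2$ therefore contribute at most $2$ to the gain. Discard them, and order the remaining ones by increasing capacity.

Some measurement turns $W_k$ into a classical channel with Bhattacharyya parameter $\sqrt{F(W_k)}$ \cite{FC95}. By \eqref{eq:IZ} and data processing, $\sqrt{F(W_k)}\ge1-C_k$. Let $\psi_0,\psi_1$ be pure states with overlap $1-c$, and put $q_k=\lceil2C_k/c\rceil\le3C_k/c$. Since $C_k\le1/2$,
\[
(1-c)^{q_k}\le e^{-2C_k}\le1-C_k\le\sqrt{F(W_k)}.
\]
Take Uhlmann purifications of the outputs of $W_k$, and append a pair of pure states that lowers their overlap to $(1-c)^{q_k}$. Pairs of pure states with equal overlap are related by an isometry. Hence $W_k$ is a degraded version of $x\mapsto\psi_x^{\otimes q_k}$.

Let $E_k$ consist of $q_k$ copies of $\psi_{X_1}\otimes\dots\otimes\psi_{X_n}$. The entropy of $q$ such copies, given a classical $U$, vanishes at $q=0$. It is concave in $q$ by strong subadditivity, because the copies are exchangeable. It is at most $qn\,h(c/2)$, and for $q=q_k$ it equals $I(X^n;E_k|U)$. Lemma~\ref{lem:chain} gives $\sum_kR_k/q_k\le h(c/2)$. Therefore the remaining receivers contribute
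\[
\sum_k\frac{R_k}{C_k}\le\frac3c\,h(c/2)\le\frac32\log\frac{2e}c.\qedhere
\]
\end{proof}

\section{Conclusion}\label{conclusion}

With a binary input, the gain over time division is at most two for classical receivers, while for $K$ qubit receivers it can approach $K$. The single-letter quantities $I(U;B_k|V)$ cannot distinguish the two cases. The difference appears in the position of the polarized sets, which for quantum receivers can be separated far enough to carry one message each.

Two growth rates remain undetermined. Among channels whose capacities are all at least $c$, the largest gain lies between $\Omega(\log\log(1/c))$ and $O(\log(1/c))$ as $c\to0$, by Theorem~\ref{thm:full} and Proposition~\ref{prop:converse}. For $K$ receivers of equal capacity, we do not know whether the order $\ln K/\ln\ln K$ in Theorem~\ref{thm:equal} is the best possible.

\end{document}
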